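\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\est}{\mathrm{est}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{discussion}[theorem]{Discussion}

\title{A Short Proof that Subsampling Suffices for\\ Global Decision Making with Many Local Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global agent that steers $n$ local agents can learn a policy for only $k\le n$ of them and apply it to a fresh random subsample at every step. The main theorem of Anand and Qu (2024) states that this algorithm, \texttt{SUBSAMPLE-Q}, has optimality gap $\tilde O(1/\sqrt k+\epsilon_{k,m})$, where $\epsilon_{k,m}$ is the error in the learned $Q$-table. We prove this theorem in about a page, using only the Bellman equation and Hoeffding's lemma. The proof averages the $k$-agent Bellman equation over all subsamples and never estimates the distance between the $k$-agent and $n$-agent $Q$-functions. The resulting bound is stronger than the original: it has no $\log k$ factor, and its sampling term does not depend on the number of local states. The proof also closes a gap, since we show that the Lipschitz bound used in the original argument is false.
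\end{abstract}

\section{Introduction}

In demand response, vehicle charging and queueing, one decision-maker influences a large population of similar agents. Learning an optimal policy for such a system is expensive. With $n$ local agents, the $Q$-table has size exponential in $n$, and the mean-field parameterization \citep{yang} only reduces this to a polynomial of high degree. The \texttt{SUBSAMPLE-Q} algorithm of \citet{aq} learns the table of a system with $k$ local agents instead. Their main theorem bounds the resulting loss by $\tilde O(1/\sqrt k)$ plus a learning error, uniformly in $n$.

The analysis is much longer than the algorithm. It compares the optimal $Q$-functions of two systems of different sizes through nested inductions over transition kernels. It then bounds a total variation distance, separates good and bad events, and tunes a failure probability. Later treatments keep this comparison \citep{akq,ak}. This raises the question: \emph{can the guarantee be proved directly from the Bellman equation of the small system?}

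\paragraph{Contributions.} We show that it can.
\begin{itemize}
\item \textbf{Short Proof.} The $k$-agent optimal value, averaged over subsamples, is an upper bound on the value of every $n$-agent policy. The subsampling policy nearly attains this bound because each agent has influence $O(1/k)$ on the small $Q$-function. Three short lemmas make this precise, and we prove all three in full.
\item \textbf{Stronger Guarantee.} Theorem~\ref{thm:main} implies Theorem~3.4 of \citet{aq} under the same assumptions, including its constants and its finite-population factor $(n-k+1)/n$.
\item \textbf{Counterexample and Tightness.} Example~\ref{ex} refutes the Lipschitz bound on which the original proof rests. It also shows that the algorithm can lose order $1/\sqrt k$.
\end{itemize}

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\binom{[n]}{k}$ for the family of its $k$-element subsets. The symbol $\E_\Delta$ denotes the uniform average over $\Delta\in\binom{[n]}{k}$, and $s_\Delta=(s_i)_{i\in\Delta}$. The notation $\tilde O$ hides logarithmic factors.

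\subsection{Problem Formulation}

\textbf{Problem Statement.} We use the model of \citet{aq}. For $k\ge1$, let $\cM_k$ be the Markov decision process with states $x=(x_g,x_1,\dots,x_k)\in\cS_g\times\cS_l^k$ and actions $a\in\cA_g$. Given $(x,a)$, the coordinates of the next state $x'$ are independent, with
\begin{equation}\label{eq:dyn}
x_g'\sim P_g(\cdot\mid x_g,a),\qquad x_i'\sim P_l(\cdot\mid x_i,x_g)\quad(i\in[k]),
\end{equation}
and the reward is
\begin{equation}\label{eq:reward}
r^{(k)}(x,a)=r_g(x_g,a)+\frac1k\sum_{i=1}^k r_l(x_i,x_g).
\end{equation}
The system to be controlled is $\cM_n$. We denote its states by $s$ and its reward by $r=r^{(n)}$. For a discount factor $\gamma\in(0,1)$, a possibly randomized policy $\pi$ on $\cM_n$ has value
\[
V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\,r(s(t),a(t)),
\]
where $\E_s^\pi$ is over trajectories of $\pi$ started at $s(0)=s$. Let $\pi^*$ be an optimal policy.

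\begin{assumption}[Finite spaces]
The sets $\cS_g$, $\cS_l$ and $\cA_g$ are finite.
\end{assumption}

\begin{assumption}[Bounded rewards]
We have $|r_g|\le\tilde r_g$ and $|r_l|\le\tilde r_l$. Put $\tilde r=\tilde r_g+\tilde r_l$.
\end{assumption}

\subsection{Related Work}

\textit{Subsampling in multi-agent RL.} The model, the algorithm and the target theorem are due to \citet{aq}. \citet{akq} give the local agents actions of their own. \citet[Theorem~4.2 and Corollary~B.37]{ak} derive the target bound again for the best response of the global agent. All three papers go through a Lipschitz comparison, in total variation, between the subsampled and full $Q$-functions. \citet{graphon} study a graphon variant of the model. We know of no earlier proof of the target theorem that avoids this comparison.

\textit{Averaging over subproblems.} In stochastic programming it is classical that the mean optimal value of sampled subproblems bounds the true optimal value \citep{mmw,sks}. The average of the $k$-agent $Q$-functions also appears in Lemma~B.12 of \citet{aq}, as an upper bound on the optimal $n$-agent $Q$-function. Their proof of the main theorem does not use that lemma. Our observation is that the same average also gives a \emph{lower} bound on the value of the subsampling policy.

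\textit{Concentration without replacement.} Lemma~\ref{lem:max} is not new. It combines the usual bound on a maximum of sub-Gaussian variables \citep[Section~2.5]{blm} with a version of the inequality of \citet{mcd} that has the finite-population factor of \citet{serfling}. Such versions are due to \citet[Lemma~2]{ep} and \citet[Theorem~5]{cmpr}. Our proof is their martingale argument written as an induction.

\textit{Other related work.} Propagating Lipschitz constants through a Bellman equation is standard; see \citet{hinderer}. The telescoping sum in Appendix~\ref{app:avg} is the one behind reward shaping \citep{nhr} and the performance difference lemma \citep{kl}.

\subsection{Technical Background}

\textbf{Bellman equation.} The optimal $Q$-function of $\cM_k$ is the unique solution of
\begin{equation}\label{eq:bellman}
\hat Q_k^*(x,a)=r^{(k)}(x,a)+\gamma\,\E\big[\hat V_k^*(x')\mid x,a\big],
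\qquad \hat V_k^*(x)=\max_{a\in\cA_g}\hat Q_k^*(x,a).
\end{equation}
By uniqueness, $\hat Q_k^*$ is symmetric in $x_1,\dots,x_k$. It can therefore be stored as a mean-field table, indexed by $x_g$, $a$ and the empirical distribution of $x_1,\dots,x_k$. This table has $N\le|\cS_g||\cA_g|(k+1)^{|\cS_l|}$ entries. We identify mean-field tables with symmetric functions throughout.

\textbf{Hoeffding's lemma} \citep{hoeffding}. If a random variable $X$ takes values in an interval of length $b$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2b^2/8}$ for all $\lambda\in\R$.

\section{Method and Theoretical Results}

\subsection{The Method: \texttt{SUBSAMPLE-Q}}

Fix $k\in[n]$ and $m\ge1$. The algorithm of \citet{aq} has two phases.

\textbf{Learning.} For each entry of the mean-field table, draw $m$ independent successors in $\cM_k$, and replace the expectation in \eqref{eq:bellman} by the average over these successors. Value iteration solves the resulting equation and gives a table $\hat Q^\est_{k,m}$. Let $\hat\pi^\est_{k,m}(x)$ be an action maximizing $\hat Q^\est_{k,m}(x,\cdot)$.

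\textbf{Execution.} In state $s$ of $\cM_n$, draw a fresh uniform $\Delta\in\binom{[n]}{k}$ and play $\hat\pi^\est_{k,m}(s_g,s_\Delta)$. Call this randomized policy $\pi^\est_{k,m}$.

\subsection{Theoretical Guarantee}

\textbf{Bellman noise.} The learning phase enters the guarantee only through the Bellman noise
\[
\epsilon_{k,m}=\|\hat Q^\est_{k,m}-\hat Q_k^*\|_\infty .
\]

\begin{theorem}\label{thm:main}
For every $k\in[n]$, every table $\hat Q^\est_{k,m}$ and every $s\in\cS_g\times\cS_l^n$,
\[
V^{\pi^*}(s)-V^{\pi^\est_{k,m}}(s)\le
\frac{2\tilde r_l}{(1-\gamma)^2}\sqrt{\frac{n-k+1}{2nk}\ln|\cA_g|}+\frac{2\epsilon_{k,m}}{1-\gamma}.
\]
\end{theorem}

Since $\tilde r_l\le\tilde r$ and $|\cA_g|\le2|\cS_l||\cA_g|\sqrt k$, the original statement follows.

\begin{corollary}[Theorem~3.4 of \citealp{aq}]\label{cor}
For every $s\in\cS_g\times\cS_l^n$,
\[
V^{\pi^*}(s)-V^{\pi^\est_{k,m}}(s)\le
\frac{2\tilde r}{(1-\gamma)^2}\left(\sqrt{\frac{n-k+1}{2nk}\ln\big(2|\cS_l||\cA_g|\sqrt k\big)}+\frac1{\sqrt k}\right)+\frac{2\epsilon_{k,m}}{1-\gamma}.
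\]
\end{corollary}

\begin{discussion}
Theorem~\ref{thm:main} holds for every table, so it also covers value iteration stopped after finitely many rounds, with $\epsilon_{k,m}$ the error of the last iterate. For the learning phase above and a fixed model, a standard estimate gives $\epsilon_{k,m}=\tilde O(1/\sqrt m)$ with high probability (Appendix~\ref{app:noise}). This recovers the rate $\tilde O(1/\sqrt k+1/\sqrt m)$ of \citet[Corollary~3.5]{aq}.
\end{discussion}

\section{Proof Outline}\label{sec:outline}

We state the three lemmas here and deduce Theorem~\ref{thm:main} from them. They are proved, independently of one another, in Appendices~\ref{app:inf}--\ref{app:avg}.

\paragraph{Step 1: Bounding the Influence of One Agent.}
Call two states of $\cM_k$ \emph{adjacent} if they have the same global coordinate and differ in at most one local coordinate. Under a common action, adjacent states can be coupled so that they stay adjacent. This gives the following bound.

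\begin{lemma}\label{lem:inf}
For all adjacent $x,y$ and all $a\in\cA_g$,
\[
|\hat Q_k^*(x,a)-\hat Q_k^*(y,a)|\le\frac{2\tilde r_l}{k(1-\gamma)}.
\]
\end{lemma}

\paragraph{Step 2: Bounding the Sampling Error.}
Call $f:\binom{[n]}{k}\to\R$ \emph{$c$-stable} if replacing one element of $\Delta$ changes $f(\Delta)$ by at most $c$. Such functions concentrate around their means.

\begin{lemma}\label{lem:max}
If $f_a$ is $c$-stable for each $a\in\cA_g$, then
\[
\E_\Delta\max_{a\in\cA_g}\big[f_a(\Delta)-\E f_a\big]\le c\sqrt{\frac{k(n-k+1)}{2n}\ln|\cA_g|}.
\]
\end{lemma}

\paragraph{Step 3: Averaging the Bellman Equation.}
For a state $s$ of $\cM_n$, define
\[
\bar Q(s,a)=\E_\Delta\hat Q_k^*(s_g,s_\Delta,a),\qquad W(s)=\E_\Delta\hat V_k^*(s_g,s_\Delta).
\]
No policy has value above $W$. The subsampling policy falls short of $W$ only through the sampling error and the Bellman noise.

\begin{lemma}\label{lem:avg}
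Suppose that $\E_\Delta\max_{a}\big[\hat Q_k^*(s_g,s_\Delta,a)-\bar Q(s,a)\big]\le\eta$ for every $s$. Then, for every $s$,
\[
V^{\pi^*}(s)\le W(s)\le V^{\pi^\est_{k,m}}(s)+\frac{\eta+2\epsilon_{k,m}}{1-\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $s$ and $a$, Lemma~\ref{lem:inf} and symmetry show that $f_a(\Delta)=\hat Q_k^*(s_g,s_\Delta,a)$ is $c$-stable with $c=2\tilde r_l/(k(1-\gamma))$. Its mean is $\bar Q(s,a)$. By Lemma~\ref{lem:max}, we may apply Lemma~\ref{lem:avg} with
\[
\eta=\frac{2\tilde r_l}{1-\gamma}\sqrt{\frac{n-k+1}{2nk}\ln|\cA_g|}.\qedhere
\]
\end{proof}

\section{An Example}

Lemma~\ref{lem:inf} compares two states of one system. By contrast, Theorem~4.1 of \citet{aq} asserts that, for subsets $\Delta,\Delta'$ of any sizes $k,k'$,
\begin{equation}\label{eq:false}
|\hat Q_k^*(s_g,s_\Delta,a)-\hat Q_{k'}^*(s_g,s_{\Delta'},a)|\le\frac{2\|r_l\|_\infty}{1-\gamma}\,\mathrm{TV}(F_{s_\Delta},F_{s_{\Delta'}}),
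\end{equation}
where $F_{s_\Delta}$ is the empirical distribution of $s_\Delta$ and $\mathrm{TV}$ is total variation distance. The following example, which is not used in our proof, shows why we avoid \eqref{eq:false}.

\begin{example}[Following the majority]\label{ex}
Let $\cS_g=\cA_g=\{-1,1\}$ and $\cS_l=\{-1,0,1\}$. The next global state is the current action. A local agent $i$ in state $0$ moves to a uniformly random sign $\xi_i$, and the states $\pm1$ are absorbing. The rewards are $r_g=0$ and $r_l(s_i,s_g)=s_is_g$. Let $\bar\xi_\Delta$ be the mean of the signs in $\Delta$, and let $\mu_k=\E|\bar\xi_{[k]}|$. Once the signs are drawn, it is optimal to play their majority, so
\[
\hat Q_k^*(s_g,\xi_\Delta,a)=(s_g+\gamma a)\,\bar\xi_\Delta+\frac{\gamma^2}{1-\gamma}|\bar\xi_\Delta|,
\qquad
\hat Q_k^*(s_g,0,\dots,0,a)=\frac{\gamma^2}{1-\gamma}\,\mu_k .
\]

\emph{Inequality \eqref{eq:false} is false.} When all local states are $0$, its right side vanishes. Its left side does not, since $\mu_1=1$ and $\mu_2=\frac12$. The error is in Lemma~B.9 of \citet{aq}, which moves a maximum over actions outside an expectation although the maximizer depends on the random next state.

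\emph{The order $1/\sqrt k$ is attained.} Take $k$ odd and $\epsilon_{k,m}=0$, and start with all local states equal to $0$. From time $1$ on, \texttt{SUBSAMPLE-Q} plays $\operatorname{sign}(\bar\xi_\Delta)$. The rewards at times $0$ and $1$ have mean zero. Each later reward has mean $\E[\operatorname{sign}(\bar\xi_\Delta)\,\bar\xi_{[n]}]=\frac kn\mu_k$, because the signs outside $\Delta$ are centered and independent of those inside. The optimality gap is therefore exactly
\[
\frac{\gamma^2}{1-\gamma}\Big(\mu_n-\frac kn\mu_k\Big).
\]
Since $\mu_k\sim\sqrt{2/(\pi k)}$, for $n=4k$ the gap is asymptotic to $\frac{\gamma^2}{1-\gamma}(8\pi k)^{-1/2}$.
\end{example}

\section{Conclusion, Limitations, and Future Work}

\textbf{Conclusion.} The guarantee for \texttt{SUBSAMPLE-Q} follows from a one-step coupling, a concentration bound and an averaged Bellman equation. For fixed $\gamma$, $\tilde r_l$ and $|\cA_g|\ge2$, the worst-case loss due to subsampling has order exactly $1/\sqrt k$.

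\textbf{Limitations and Future Work.} The averaging step needs the reward to be an average over the local agents, and it needs every subsystem to evolve autonomously given the action. Direct interactions between local agents would break the second property. We do not treat the later models with local actions, and we do not know whether the factor $(1-\gamma)^{-2}$ is necessary.

\begin{thebibliography}{99}

\bibitem[Anand and Karmarkar(2026)]{ak}
E.~Anand and I.~Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759, 2026.

\bibitem[Anand and Qu(2024)]{aq}
E.~Anand and G.~Qu. Efficient reinforcement learning for global decision making in the presence of local agents at scale. arXiv:2403.00222, 2024.

\bibitem[Anand et~al.(2025)]{akq}
E.~Anand, I.~Karmarkar, and G.~Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. In \emph{NeurIPS}, 2025. arXiv:2412.00661.

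\bibitem[Anand et~al.(2026)]{graphon}
E.~Anand, R.~Hoffmann, S.~Liaw, and A.~Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cortes et~al.(2009)]{cmpr}
C.~Cortes, M.~Mohri, D.~Pechyony, and A.~Rastogi. Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814, 2009.

\bibitem[El-Yaniv and Pechyony(2009)]{ep}
R.~El-Yaniv and D.~Pechyony. Transductive Rademacher complexity and its applications. \emph{Journal of Artificial Intelligence Research}, 35, 2009.

\bibitem[Hinderer(2005)]{hinderer}
K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Mathematical Methods of Operations Research}, 62, 2005.

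\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Kakade and Langford(2002)]{kl}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Kearns and Singh(1998)]{ks}
M.~Kearns and S.~Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In \emph{NIPS}, 1998.

\bibitem[Mak et~al.(1999)]{mmw}
W.-K.~Mak, D.~P.~Morton, and R.~K.~Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24, 1999.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Ng et~al.(1999)]{nhr}
A.~Y.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{ICML}, 1999.

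\bibitem[Sand{\i}k\c{c}{\i} et~al.(2013)]{sks}
B.~Sand{\i}k\c{c}{\i}, N.~Kong, and A.~J.~Schaefer. A hierarchy of bounds for stochastic mixed-integer programs. \emph{Mathematical Programming}, 138, 2013.

\bibitem[Serfling(1974)]{serfling}
R.~J.~Serfling. Probability inequalities for the sum in sampling without replacement. \emph{Annals of Statistics}, 2, 1974.

\bibitem[Yang et~al.(2018)]{yang}
Y.~Yang, R.~Luo, M.~Li, M.~Zhou, W.~Zhang, and J.~Wang. Mean field multi-agent reinforcement learning. In \emph{ICML}, 2018.

\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Outline of the Appendices.} Appendices~\ref{app:inf}--\ref{app:avg} prove the three lemmas of Section~\ref{sec:outline}. Appendix~\ref{app:noise} bounds the Bellman noise and is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor}.

\section{Proof of the Influence Bound}\label{app:inf}

\begin{proof}[Proof of Lemma~\ref{lem:inf}]
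Let $c$ be the maximum of $|\hat Q_k^*(x,a)-\hat Q_k^*(y,a)|$ over adjacent $x,y$ and actions $a$. Then $\hat V_k^*$ also differs by at most $c$ between adjacent states.

Take $x,y,a$ attaining the maximum. By \eqref{eq:reward}, the rewards at $(x,a)$ and $(y,a)$ differ by at most $2\tilde r_l/k$. By \eqref{eq:dyn}, the successors $x'$ and $y'$ have product laws that differ in at most one local factor. Using the same draws in all other coordinates couples them so that they are adjacent. Hence \eqref{eq:bellman} gives $c\le2\tilde r_l/k+\gamma c$, which is the claim.
\end{proof}

\section{Bounding the Sampling Error}\label{app:max}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $v_{n,k}=k(n-k+1)/n$. We show by induction on $k$, for all $n\ge1$ and $0\le k\le n$, that every $c$-stable $f$ satisfies
\begin{equation}\label{eq:mgf}
\E_\Delta e^{\lambda(f(\Delta)-\E f)}\le e^{\lambda^2c^2v_{n,k}/8}\qquad(\lambda>0).
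\end{equation}
If $k\in\{0,n\}$, then $f$ is constant. Otherwise, let $I$ be a uniformly random element of $\Delta$, and set $g(i)=\E[f(\Delta)\mid I=i]$.

For $i\ne j$, the transposition $(i\;j)$ carries the law of $\Delta$ given $I=i$ to its law given $I=j$. Given $I=i$, it leaves $\Delta$ unchanged if $j\in\Delta$, and it replaces one element if $j\notin\Delta$. The latter case has probability $p=\frac{n-k}{n-1}$. Hence $|g(i)-g(j)|\le cp$.

Given $I$, the set $\Delta\setminus\{I\}$ is a uniform $(k-1)$-subset of the other $n-1$ points, and $f(\Delta)$ is a $c$-stable function of it. The induction hypothesis and Hoeffding's lemma for $g(I)$ give
\[
\E e^{\lambda(f(\Delta)-\E f)}
=\E\Big[e^{\lambda(g(I)-\E f)}\;\E\big[e^{\lambda(f(\Delta)-g(I))}\mid I\big]\Big]
\le e^{\lambda^2c^2(p^2+v_{n-1,k-1})/8}.
\]
This proves \eqref{eq:mgf}, because $v_{n,k}-v_{n-1,k-1}=\frac{n-k+1}{n}\,p\ge p^2$.

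Finally, Jensen's inequality and \eqref{eq:mgf} give
\[
\E_\Delta\max_a\big[f_a(\Delta)-\E f_a\big]
\le\frac1\lambda\ln\sum_a\E_\Delta e^{\lambda(f_a(\Delta)-\E f_a)}
\le\frac{\ln|\cA_g|}{\lambda}+\frac{\lambda c^2v_{n,k}}{8}.
\]
The infimum of the right side over $\lambda>0$ is $c\sqrt{\tfrac12v_{n,k}\ln|\cA_g|}$.
\end{proof}

\section{Using the Averaged Bellman Equation to Bound the Optimality Gap}\label{app:avg}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $s'$ be the successor of $s$ under action $a$ in $\cM_n$. For each fixed $\Delta$, \eqref{eq:dyn} shows that $(s_g',s_\Delta')$ is distributed as the successor of $(s_g,s_\Delta)$ under $a$ in $\cM_k$. Also, $\E_\Delta r^{(k)}(s_g,s_\Delta,a)=r(s,a)$, since each agent lies in $\Delta$ with probability $k/n$. Averaging \eqref{eq:bellman} over $\Delta$ therefore gives
\[
\bar Q(s,a)=r(s,a)+\gamma\,\E[W(s')\mid s,a].
\]
Consequently, for every policy $\pi$,
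\begin{equation}\label{eq:tele}
W(s)-V^\pi(s)=\E_s^\pi\sum_{t\ge0}\gamma^t\big[W(s(t))-\bar Q(s(t),a(t))\big].
\end{equation}
Indeed, the bracket has the same expectation as $W(s(t))-\gamma W(s(t+1))-r(s(t),a(t))$, and the terms involving the bounded function $W$ telescope.

Since $\hat V_k^*(x)\ge\hat Q_k^*(x,a)$ for all $x$ and $a$, every bracket in \eqref{eq:tele} is nonnegative. Taking $\pi=\pi^*$ gives $V^{\pi^*}\le W$.

Now fix any state $s$ and write $a_\Delta=\hat\pi^\est_{k,m}(s_g,s_\Delta)$. This action is greedy for a table within $\epsilon_{k,m}$ of $\hat Q_k^*$, so $\hat V_k^*(s_g,s_\Delta)\le\hat Q_k^*(s_g,s_\Delta,a_\Delta)+2\epsilon_{k,m}$. Therefore
\[
W(s)-\E_\Delta\bar Q(s,a_\Delta)
\le\E_\Delta\big[\hat Q_k^*(s_g,s_\Delta,a_\Delta)-\bar Q(s,a_\Delta)\big]+2\epsilon_{k,m}
\le\eta+2\epsilon_{k,m}.
\]
For $\pi=\pi^\est_{k,m}$, the left side is the conditional mean of the bracket in \eqref{eq:tele} given $s(t)=s$. Summing the geometric series gives $W-V^{\pi^\est_{k,m}}\le(\eta+2\epsilon_{k,m})/(1-\gamma)$.
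\end{proof}

\section{Additional Discussion: The Bellman Noise}\label{app:noise}

We record the standard estimate for learning with a generative model \citep[cf.][]{ks}.

\begin{lemma}
Let $\delta\in(0,1)$, and let $N$ be the number of table entries. With probability at least $1-\delta$, the learning phase gives
\[
\epsilon_{k,m}\le\frac{\gamma\tilde r}{(1-\gamma)^2}\sqrt{\frac{2\ln(2N/\delta)}{m}}.
\]
\end{lemma}

\begin{proof}
The empirical Bellman operator $\hat{\mathcal T}_{k,m}$ of the learning phase is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $\hat Q^\est_{k,m}$. Hence $\epsilon_{k,m}\le\gamma\epsilon_{k,m}+\|\hat{\mathcal T}_{k,m}\hat Q_k^*-\hat Q_k^*\|_\infty$. Each entry of the last difference is $\gamma$ times the deviation from its mean of an average of $m$ independent copies of $\hat V_k^*(x')$, and $|\hat V_k^*|\le\tilde r/(1-\gamma)$. By Hoeffding's inequality, this deviation exceeds $\frac{\tilde r}{1-\gamma}\sqrt{2\ln(2N/\delta)/m}$ in absolute value with probability at most $\delta/N$. A union bound over the entries finishes the proof.
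\end{proof}

\end{document}
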